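# State Relaxations for Dissipative Kinetics That Converge Uniformly in Stiffness

Claude

*Autonomous unpublished manuscript*

**Abstract** Global dynamic optimization relies on convex and concave relaxations of the solutions of parametric ODEs. These can be tightened by adding redundant states and refining with the resulting *manufactured invariants*, but it has been unclear which states to add and how much they can achieve. We answer both questions for kinetic models whose fast steps dissipate a common strongly convex free energy, including detailed-balanced and complex-balanced mass-action networks of any stoichiometry. It suffices to add all integer combinations of the states with bounded coefficients. Refinement and the extended McCormick rules then give bounds of width $O(w)$ and relaxations with gap $O(w^2)$ on parameter intervals of width $w\le w_0$. Neither $w_0$ nor the prefactors depend on the time horizon or on the speeds of the fast steps, which may vary arbitrarily in time. We assume that one trajectory stays in a fixed compact set (for mass action, a set of positive concentrations) and that the coefficients of all other steps have bounded integrals. We also show that differential inequalities in fixed linear variables can need $2^{n-1}-1$ variables for $n$ species to achieve such uniformity. When the fast steps are single reversible reactions with constant speeds, $n$ suitably updated variables suffice.

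**Keywords** McCormick relaxations · Global dynamic optimization · Constraint-based refinement · Stiff systems

## 1 Introduction

In 2013, Scott and Barton showed how to compute convex and concave relaxations of the solutions of parametric ODEs by integrating an auxiliary system built from McCormick's rules [13]. The accuracy of these *state relaxations*, and of the interval bounds beneath them, largely determines the cost of global dynamic optimization. Shen and Scott found that interval bounds can improve greatly when redundant states are appended and their defining equations are used for refinement [14]. Doing the same for relaxations produces empty McCormick objects. Ye and Scott extended McCormick's rules to such objects with this application in view [16], and the combination was subsequently announced in [17].

To state our objective, consider the model

$$\dot x=\sum_{j=1}^m\kappa_j(t)\,S_j r_j(x,p),\qquad x(0)=x_0(p),\qquad t\in[0,T], \tag{1}$$

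where $x\in\mathbb R^n$ and step $j$ has stoichiometric matrix $S_j$, rate law $r_j$, and speed $\kappa_j\ge0$. For a parameter interval $P$ of width $w$, we seek bounds and relaxations satisfying

$$\|x^{U}(t)-x^{L}(t)\|_\infty\le Cw,\qquad \|x^{cc}(t,p)-x^{cv}(t,p)\|_\infty\le Cw^2 \tag{2}$$

for all $(t,p)\in[0,T]\times P$.

For fixed $\kappa$ and $T$, such estimates are due to Schaber, Scott, and Barton [12]. Their general prefactors can grow exponentially with the product of the horizon and a Lipschitz constant of the model. Enclosures that remain stable for all time are known near asymptotically stable solutions [9], again with constants depending on the vector field. However, speeds in chemical kinetics often span many orders of magnitude. We therefore ask whether a single finite list of invariants can make $C$ independent of $\kappa$ and $T$.

Theorem 1 shows that it can, for all sufficiently small $w$, under three hypotheses:

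1. The steps with unrestricted speeds dissipate a common strongly convex free energy.
2. The speeds of the other steps have bounded integrals.
3. The trajectory of some point of $P$ stays in a fixed compact set on which the model is smooth.

The redundant states are $a\cdot x$ for integer vectors $a$ with bounded entries. They work because they contain many conservation laws of every subnetwork. Theorem 2 shows by example that these conservation laws cannot be omitted. Theorem 3 gives a much smaller construction when the fast steps are single reversible reactions with known constant speeds.

Our auxiliary system is a version of those in [13,14,17], and is related to the polyhedral bounds in [7]. The contribution is the choice of invariants and the uniform estimate. Speed-independent bounds on the linear response of detailed-balanced networks at equilibrium appear in [5], and polyhedral Lyapunov functions for particular classes of networks appear in [1,3]. Lemmas 2 and 5 organize the steps by the subspaces that they span, an idea from the study of products of projections [2,6,11]. In particular, Lemma 2 is a nonlinear counterpart of the finite-length theorem in [6]. Invariant regions with faces parallel to reaction vectors are also central to [4].

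Section 2 describes the models and §3 the relaxations. The main theorem is proven in §4. Section 5 concerns the number of invariants, and §6 concludes.

## 2 Dissipative Kinetic Models

We write $|\cdot|$ for the Euclidean norm and $\Pi_F$ for the orthogonal projector onto a subspace $F$. The width of an interval is the length of its longest side. A function is *factorable* if it is built from sums, products, constants, $\exp$, and the functions $\ln$, $1/(\cdot)$, and $\sqrt{\cdot}$ applied to positive arguments. Its natural domain is open, and it is smooth there.

Let $f_j=S_jr_j$, let $R_j$ be the range of $S_j$, and let $\Pi_j=\Pi_{R_j}$. Gradients and Hessians are taken with respect to $x$.

**Assumption 1** A compact interval $P_0$, a compact set $K$ within an open set $\Omega\subset\mathbb R^n$, a set $\mathcal J\subset\{1,\dots,m\}$ of *fast* steps, and constants $c_0>0$, $g\in(0,1]$, and $\Gamma\ge0$ are given such that:

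1. Each $S_j$ is a nonzero integer matrix. The functions $r_j$ and $x_0$ are factorable, with natural domains containing $\Omega\times P_0$ and $P_0$, respectively.
2. There is $G:\mathbb R^n\times P_0\to\mathbb R$ with continuous gradient whose Hessian satisfies $gI\preceq\nabla^2G\preceq g^{-1}I$ and is Lipschitz in $x$, uniformly in $p$.
3. For every $j\in\mathcal J$,
$$\nabla G\cdot f_j\le-c_0\,\mu_j^2\quad\text{on }\Omega\times P_0,\qquad\text{where }\mu_j\equiv|\Pi_j\nabla G|. \tag{3}$$

**Definition 1** The pair $(T,\kappa)$ is *admissible* if each $\kappa_j:[0,T]\to[0,\infty)$ is bounded and measurable and $\sum_{j\notin\mathcal J}\int_0^T\kappa_j\,dt\le\Gamma$.

If every step is fast, then all horizons and speeds are admissible. Feeds and irreversible reactions can be included as steps outside $\mathcal J$.

Assumption 1 and admissibility are in force throughout. We fix compact sets with $K\subset\operatorname{int}K_1$, $K_1\subset\operatorname{int}K_2$, and $K_2\subset\Omega$. The letters $c$ and $C$ denote positive constants that depend only on the data in Assumption 1, including the factorizations. They never depend on $T$, $\kappa$, or $P$.

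### 2.1 A Mass-Action Example

Consider a cycle of complexes $y_1\to\dots\to y_l\to y_{l+1}=y_1$ with $y_i\in\mathbb N^n$. Let $S_j$ have columns $y_{i+1}-y_i$ and let

$$r_{j,i}(x,p)=k_j\prod_s(\theta_sx_s)^{y_{i,s}},$$

where $k_j$ and $\theta_s$ are positive constants or parameters. Let $\Omega$ be an open box with compact closure in the positive orthant. On $\Omega$, take $G=\sum_sx_s(\ln(\theta_sx_s)-1)$, and continue each summand outside with constant second derivative.

With $u_i=y_i\cdot\nabla G$, the classical computation of [8] gives

$$\nabla G\cdot f_j=-k_j\sum_i\left[e^{u_{i+1}}-e^{u_i}-e^{u_i}(u_{i+1}-u_i)\right]\le-c\,|S_j^T\nabla G|^2,$$

so (3) holds. Cycles of length two give the detailed-balanced networks. Each such step can also be written with one column and its net rate. The equilibrium fluxes of a complex-balanced network form a circulation, so these networks are nonnegative combinations of cycles and are covered as well.

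A rate constant ranging over $[k^L,k^U]$ can be written as $\kappa_jk_j$ with $\kappa_j=k^L$ and $k_j\in[1,k^U/k^L]$. Thus $w$ measures its *relative* uncertainty.

### 2.2 Two Consequences of Dissipation

The first lemma describes the Jacobian of a fast step near its equilibrium manifold $\{\mu_j=0\}$.

**Lemma 1** *There is a constant $C_0$ with the following property. For $j\in\mathcal J$, define*

$$\mathcal L_j\equiv\{L:\ L=\Pi_jL\Pi_j,\ \|L\|\le C_0,\ v\cdot Lv\ge c_0|\Pi_jv|^2\ \ \forall v\}.$$

*At every $(x,p)\in K_1\times P_0$ we have $|f_j|\le C\mu_j$, and some $L_j\in\mathcal L_j$ satisfies*

$$\|D_xf_j+L_j\nabla^2G\|\le C\mu_j. \tag{4}$$

*Proof* If $\mu_j$ exceeds a fixed small constant, take $L_j=c_0\Pi_j$. Otherwise, let $x'$ minimize $G$ on $x+R_j$. Then $|x-x'|\le\mu_j/g$, so the segment from $x$ to $x'$ lies in $K_2$. Let $H'$ and $J'$ be the values of $\nabla^2G$ and $D_xf_j$ at $x'$.

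For any $\xi$, we have $\Pi_j\nabla G(x'+s\xi)=s\Pi_jH'\xi+O(s^2)$. Expand (3) at $x'+s\xi$, noting that $f_j\in R_j$. The first-order term must vanish for every $\xi$, so $f_j(x')=0$. The second-order term then shows that $L_j\equiv-J'(H')^{-1}$ satisfies $v\cdot L_jv\ge c_0|\Pi_jv|^2$ for all $v$.

The range of $L_j$ lies in $R_j$. If $u\perp R_j$, then $v\cdot L_jv+s\,v\cdot L_ju=(v+su)\cdot L_j(v+su)\ge0$ for all $s$ and $v$, so $L_ju=0$. Hence $L_j\in\mathcal L_j$ for a suitable $C_0$. Both estimates follow from $|x-x'|\le\mu_j/g$ and Lipschitz continuity. □

For a solution of (1), define

$$\ell(t)\equiv\int_0^t\Big(\sum_{j\in\mathcal J}\kappa_j\mu_j+\sum_{j\notin\mathcal J}\kappa_j\Big)ds.$$

By Lemma 1, $|\dot x|\le C\dot\ell$ while $x\in K_1$. To bound $\ell$, we need the following notion.

**Definition 2** A *flat* is a sum of subspaces $R_j$ with $j\in\mathcal J$, including the empty sum $\{0\}$.

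There are finitely many flats, and $|\Pi_Fv|+|\Pi_{F'}v|$ is a norm on $F+F'$. Hence there is $\chi\ge1$ such that, for all flats $F,F'$ and all $v\in\mathbb R^n$,

$$|\Pi_{F+F'}v|\le\chi\,(|\Pi_Fv|+|\Pi_{F'}v|). \tag{5}$$

**Lemma 2** *There is a constant $\bar\ell$ such that $\ell(T)\le\bar\ell$ for every solution of (1) with $p\in P_0$ that remains in $K_1$.*

*Proof* For a flat $F$, let $x_F$ minimize $G$ on $x+F$ and let $\nu_F=(G(x)-G(x_F))^{1/2}$. The Hessian bounds give

$$\tfrac g2|\Pi_F\nabla G|^2\le\nu_F^2\le\tfrac1{2g}|\Pi_F\nabla G|^2.$$

By (5), $\nu_{F+F'}\le\chi'(\nu_F+\nu_{F'})$ with $\chi'=\chi/g$.

The gradient of $\nu_F^2$ is $\nabla G(x)-\nabla G(x_F)$, which has norm at most $C\nu_F$. Thus $\nu_F$ is Lipschitz. At almost every time, $\dot\nu_F=\sum_j\kappa_jd_{F,j}$, where

$$d_{F,j}=\frac{(\nabla G(x)-\nabla G(x_F))\cdot f_j}{2\nu_F}$$

if $\nu_F>0$, and $d_{F,j}=0$ otherwise. Always $|d_{F,j}|\le C|f_j|$. Since $\nabla G(x_F)\perp F$, (3) gives

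$$d_{F,j}\le-\frac{c_0\mu_j^2}{2\nu_F}\qquad\text{if }j\in\mathcal J,\ R_j\subset F,\ \mu_j>0. \tag{6}$$

Let $\epsilon=1/(2\chi')$. For a constant $\Lambda\ge1$ chosen below, define

$$\Psi=\sum_F\Lambda^{\dim F}\min_{F'\supset F}\epsilon^{\dim F'}\nu_{F'},$$

where $F$ and $F'$ range over flats. Let $F^*$ attain the minimum for $F$ at the current time. Almost everywhere,

$$\dot\Psi=\sum_j\kappa_j\sum_F\Lambda^{\dim F}e_{F,j},\qquad e_{F,j}\equiv\epsilon^{\dim F^*}d_{F^*,j}.$$

Fix $j\in\mathcal J$. If $\mu_j=0$, then all $e_{F,j}$ vanish, so suppose $\mu_j>0$. Call a flat $E$ *good* if $E\supset R_j$ and $\nu_E\le2\chi'\nu_{R_j}$. The flat $R_j$ is good. For good $E$, we have $\nu_{E^*}\le\epsilon^{-n}\nu_E\le C\mu_j$, so (6) gives $e_{E,j}\le-c\mu_j$.

Next, suppose that $e_{F,j}>0$. By (6), $F^*\not\supset R_j$, so $E=F^*+R_j$ has larger dimension than $F^*$. Minimality gives $\nu_{F^*}\le\epsilon\nu_E$. Therefore $\nu_E\le\frac12\nu_E+\chi'\nu_{R_j}$, and $E$ is good. It follows that every flat with $e_{F,j}>0$ has dimension less than the largest dimension $d$ of a good flat. Hence

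$$\sum_F\Lambda^{\dim F}e_{F,j}\le(-c\Lambda^d+C\Lambda^{d-1})\mu_j\le-\tfrac c2\mu_j$$

for a sufficiently large constant $\Lambda$. Thus

$$\dot\Psi\le-\tfrac c2\sum_{j\in\mathcal J}\kappa_j\mu_j+C\sum_{j\notin\mathcal J}\kappa_j.$$

Since $0\le\Psi\le C$ on $K_1\times P_0$, integration proves the result. □

## 3 State Relaxations with Manufactured Invariants

### 3.1 Extended McCormick Rules

A *McCormick object* is a tuple $\mathcal X=(x^L,x^U,x^{cv},x^{cc})$ with $x^L\le x^U$. Its enclosure is $\{x:x^L\le x\le x^U,\ x^{cv}\le x\le x^{cc}\}$, which may be empty.

We use the natural McCormick extension of [16], with the univariate relaxations in its supplement. A secant over a degenerate interval is read as the tangent. By [16, Theorem 22 and Corollary 5], the extension of a factorable function $\phi$ has the following properties:

- If the input encloses $y$, then the output encloses $\phi(y)$.
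- Whether the extension is defined depends only on the interval part of the input.
- For a fixed interval part, $\phi^{cc}$ and $-\phi^{cv}$ are concave and nondecreasing functions of $(-y^{cv},y^{cc})$ on the whole space, including empty inputs.

Inspection of the rules for our library shows that the extension is also locally Lipschitz in all four components, and that its domain is relatively open. As in [16], $\psi^{cc}(\alpha,\mathcal X)$ denotes $\alpha x^{cc}$ if $\alpha\ge0$ and $\alpha x^{cv}$ otherwise.

The next estimate requires neither that the input be nonempty nor that its interval part contain the reference point.

**Lemma 3** *Let $Y$ be a compact subset of the natural domain of a factorable function $\phi$. There are $\omega_0,C_\phi>0$ with the following property. Let $y\in Y$ and $0\le\delta\le\omega\le\omega_0$, and suppose that, componentwise,*

$$|y^L-y|\le\omega,\quad|y^U-y|\le\omega,\quad y^{cv}\ge y-\delta,\quad y^{cc}\le y+\delta.$$

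*Then the extension of $\phi$ is defined at $\mathcal Y$, its bounds lie within $C_\phi\omega$ of $\phi(y)$, and*

$$\phi^{cv}\ge\phi(y)-C_\phi(\delta+\omega^2),\qquad\phi^{cc}\le\phi(y)+C_\phi(\delta+\omega^2).$$

*Proof* We use induction over the factors, enlarging the constant and decreasing $\omega_0$ at each step. The claims about bounds and definedness follow from local Lipschitz continuity of interval arithmetic. Each rule first applies Cut, which raises $y^{cv}$ and lowers $y^{cc}$, and so preserves the hypotheses. The claim for sums is immediate.

For a product with reference values $u$ and $v$, the rule in [16, Definition 14] gives

$$\begin{aligned}z^{cv}&\ge v^Lu+u^Lv-u^Lv^L-(|u^L|+|v^L|)\delta\\&=uv-(u-u^L)(v-v^L)-(|u^L|+|v^L|)\delta.\end{aligned}$$

The estimate for $z^{cc}$ is analogous.

For a nondecreasing univariate function $u$ in the library, $u^{cv}(X,\cdot)$ is nondecreasing on $\mathbb R$. The rule therefore gives $z^{cv}\ge u^{cv}(X,y-\delta)$. This value is taken on the graph of $u$, on its secant over $X$, or on a tangent at a point within $O(\omega)$ of $y$. In each case it equals $u(y-\delta)+O(\omega^2)$. The concave relaxations and the decreasing functions are treated in the same way. □

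### 3.2 The Auxiliary System

For $N\ge1$, let

$$A=A_N\equiv\{a\in\mathbb Z^n:0<\|a\|_\infty\le N\}.$$

We introduce a state $z_a=a\cdot x$ for each $a\in A$. Since $z_{-a}=-z_a$, it suffices to store upper bounds $b_a$ and concave relaxations $h_a$. For $h\in\mathbb R^A$, let

$$Q(h)=\{x:a\cdot x\le h_a,\ \forall a\in A\}.$$

**Definition 3** For $v\ne0$, let $\mathcal D(v)$ be the finite set of $\lambda\in\mathbb R_+^A$ that have linearly independent support and satisfy $\sum_a\lambda_aa=v$. Define

$$\sigma_v(h)\equiv\min_{\lambda\in\mathcal D(v)}\sum_a\lambda_ah_a.$$

Let $X(b)$ be the interval whose $k$th side has endpoints $-b_{-e_k}$ and $b_{e_k}$. The *refined object* $\mathcal X(b,h)$ has interval part $X(b)$ and relaxation values $x_k^{cv}=-\sigma_{-e_k}(h)$ and $x_k^{cc}=\sigma_{e_k}(h)$.

Each $\lambda\in\mathcal D(e_k)$ is a manufactured invariant $x_k=\sum_a\lambda_az_a$. Definition 3 evaluates these invariants and intersects the results, as in [16, Algorithm 1], but leaves the interval part unchanged. The function $\sigma_v$ is Lipschitz, concave, and nondecreasing. By linear programming duality,

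$$\sigma_v(h)=\max_{x\in Q(h)}v\cdot x\qquad\text{if }Q(h)\ne\emptyset. \tag{7}$$

**Definition 4** Let $h^{[a]}$ be $h$ with its entry $h_{-a}$ replaced by $-h_a$. With $\mathcal R_j$ denoting the extension of $r_j$, define

$$U_a(t,b,h,\mathcal P)\equiv\sum_j\kappa_j(t)\sum_i\psi^{cc}\Big((S_j^Ta)_i,\ \mathcal R_{j,i}\big(\mathcal X(b,h^{[a]}),\mathcal P\big)\Big).$$

For $P=[p^L,p^U]$, let $\mathcal P_\square=(p^L,p^U,p^L,p^U)$ and $\mathcal P(p)=(p^L,p^U,p,p)$. The *auxiliary system* is

$$\dot b_a=U_a(t,b,b,\mathcal P_\square),\qquad\dot h_a=U_a(t,b,h,\mathcal P(p)),\qquad a\in A. \tag{8}$$

The initial values are $\sum_k\psi^{cc}(a_k,\mathcal X_{0,k})$, where $\mathcal X_0$ is the extension of $x_0$ evaluated at $\mathcal P_\square$ for $b$ and at $\mathcal P(p)$ for $h$. The outputs are $[x^L,x^U]=X(b)$, $x_k^{cv}=-h_{-e_k}$, and $x_k^{cc}=h_{e_k}$.

The map $h\mapsto h^{[a]}$ is the flattening operation $z_a^{cv}\leftarrow z_a^{cc}$ of [13]. The object $\mathcal X(b,h^{[a]})$ is not generally nonempty, which is why the extended rules are needed. The right-hand side of (8) is locally Lipschitz on an open set, so maximal solutions are unique.

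**Lemma 4** *On any compact time interval on which (8) has a solution for $p\in P$, the solution $x(t,p)$ exists and lies in $Q(b(t))\cap Q(h(t,p))$. If (8) has a solution there for every $p\in P$, then each $h_a(t,\cdot)$ is concave on $P$.*

*Proof* Let $e(t)=\max\{0,\max_a(a\cdot x-b_a)\}$, so that $e(0)=0$. Suppose that $e(t)$ is small and positive, and let $a$ attain the maximum. For $b'=b+e\mathbf 1$, we have $x\in Q(b')$ and $a\cdot x=b'_a$. Hence $\mathcal X(b',b'^{[a]})$ encloses $x$, and

$$a\cdot\dot x\le U_a(t,b',b',\mathcal P_\square)\le\dot b_a+L_Ue,$$

where $L_U$ is a local Lipschitz constant. Gronwall's inequality gives $e\equiv0$. In particular, $(x,p)$ stays in a compact subset of the natural domain, so the solution continues. The argument for $h$ is the same, with $b$ held fixed.

For concavity, let $\bar h$ be a convex combination of $h(\cdot,p_1)$ and $h(\cdot,p_2)$, let $p$ be the corresponding combination of $p_1$ and $p_2$, and write $h=h(\cdot,p)$. The properties in §3.1 show that $\bar h(0)\le h(0)$ and that $U_a$ is jointly concave in $(h,p)$. Thus $\dot{\bar h}_a\le U_a(t,b,\bar h,\mathcal P(p))$.

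Now let $e=\max\{0,\max_a(\bar h_a-h_a)\}$. If $a$ attains a positive maximum, then $\bar h^{[a]}\le(h+e\mathbf 1)^{[a]}$. Monotonicity gives $\dot{\bar h}_a\le\dot h_a+L_Ue$, and again $e\equiv0$. □

## 4 Uniform Convergence

A fast step affects $\dot h_a$ in two ways. It contributes an overestimation error proportional to $\kappa_j|\Pi_ja|$, and it pulls the face with normal $a$ toward its equilibrium manifold. We construct a polytope on which the second effect dominates for every face and every fast step. This polytope is used only in the proof.

### 4.1 A Comparison Polytope

Let $\mathcal H$ be the set of symmetric matrices with $gI\preceq H\preceq g^{-1}I$. For $H\in\mathcal H$, write $|\xi|_H=(\xi\cdot H\xi)^{1/2}$ and $|a|_*=(a\cdot H^{-1}a)^{1/2}$.

**Lemma 5** *For every $\Theta>0$, there are $N_0$ and $\beta>0$ with the following property. For $N\ge N_0$ and $H\in\mathcal H$, there is a polytope $B_H$ defined by inequalities with normals in $A_N$ such that:*

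1. *$\{|\xi|_H\le\frac12\}\subset B_H\subset\{|\xi|_H\le1\}$.*
2. *The support values $s_a(H)=\max_{\xi\in B_H}a\cdot\xi$ satisfy $|\ln s_a(H)-\ln s_a(H')|\le C\|H-H'\|$.*
3. *For each $a\in A_N$, the face $\Phi$ of $B_H$ on which $a\cdot\xi$ is maximal contains a point $\xi$ such that*
$$a\cdot LH\xi\ge|\Pi_ja|\,(\Theta\operatorname{diam}\Phi+\beta),\qquad\forall j\in\mathcal J,\ \forall L\in\mathcal L_j. \tag{9}$$

*Proof* Let $\delta_k=\eta^{n+1-k}$ for $k=0,\dots,n$, where $\eta\le1/5$ is chosen below. Define

$$B_H=\Big\{\xi:\ a\cdot\xi\le(1-\delta_{\dim F}^2)^{1/2}|a|_*\ \text{ for all flats }F\text{ and }a\in A_N\cap F^\perp\Big\}.$$

The $|\cdot|_H$-distance from $\xi$ to $F$ is

$$d_F(\xi)=\max\{a\cdot\xi:a\in F^\perp,\ |a|_*\le1\}.$$

Each $F^\perp$ is a rational subspace, so the directions of $A_N\cap F^\perp$ become dense in it as $N$ grows. The norms $|\cdot|_*$ are uniformly equivalent on $\mathcal H$. We can therefore choose $N_0$ so that restricting the maximum to these directions loses at most a factor $(1+\delta_0^2)^{1/2}$. This gives

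$$d_F(\xi)^2\le1-\delta_{\dim F}^2+\delta_0^2,\qquad\forall\xi\in B_H, \tag{10}$$

which holds trivially if $F=\mathbb R^n$. Taking $F=\{0\}$ gives the outer inclusion in Part 1, and the inner inclusion is clear. Replacing $H$ by $H'$ changes each $|a|_*$ by a factor of at most $1+C\|H-H'\|$, which proves Part 2.

For Part 3, first consider a defining inequality that is active at some $\xi\in B_H$. Let its flat $F$ have dimension $k$, and scale its normal so that $|a|_*=1$. Put $\alpha=(1-\delta_k^2)^{1/2}$ and $u=\alpha H^{-1}a$. Since $a\cdot\xi=\alpha$,

$$|\xi-u|_H^2=|\xi|_H^2-\alpha^2\le\delta_k^2. \tag{11}$$

The corresponding face therefore has diameter at most $2g^{-1/2}\delta_k$.

If $\Pi_ja=0$, then both sides of (9) vanish. Otherwise, $E=F+R_j$ has dimension at least $k+1$. Let $P_E$ be the $H$-orthogonal projector onto $E$. By (10) and $|\xi|_H\ge\alpha$,

$$|P_E\xi|_H^2=|\xi|_H^2-d_E(\xi)^2\ge\delta_{k+1}^2-\delta_k^2-\delta_0^2\ge\tfrac12\delta_{k+1}^2.$$

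With (11), this gives $|P_Eu|_H\ge\delta_{k+1}/2$. On the other hand, (5) and $\Pi_Fa=0$ give

$$|P_Eu|_H=\alpha\max\{a\cdot v:v\in E,\ |v|_H\le1\}\le g^{-1/2}\chi|\Pi_ja|.$$

Hence $|\Pi_ja|\ge c\,\delta_{k+1}$. For $L\in\mathcal L_j$, it follows that

$$\begin{aligned}a\cdot LH\xi&=\alpha\,a\cdot La+a\cdot LH(\xi-u)\\&\ge\tfrac12c_0|\Pi_ja|^2-C|\Pi_ja|\delta_k\\&\ge|\Pi_ja|\,(c/\eta-C)\,\delta_k.\end{aligned}$$

These constants do not depend on $\eta$. Choose $\eta$ so that $c/\eta-C\ge2g^{-1/2}\Theta+1$. Then (9) holds with $\beta=\delta_0$ at every point of this face.

Finally, for arbitrary $a\in A_N$, take $\xi$ in the relative interior of $\Phi$. The vector $a$ is a nonnegative combination of the normals of the defining inequalities active at $\xi$. Each of these inequalities is active on all of $\Phi$, so its face has diameter at least $\operatorname{diam}\Phi$. Summing their estimates and using the triangle inequality proves (9). □

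### 4.2 The Main Result

Apply Lemma 3 to each $r_j$ with $Y=K_2\times P_0$, and note that $\|S_j^Ta\|_1\le C|\Pi_ja|$. This yields a constant $C_1$, independent of $N$, such that

$$U_a\le\sum_j\kappa_j\big[a\cdot f_j(x,q)+C_1|\Pi_ja|(\delta+\omega^2)\big] \tag{12}$$

whenever the arguments of $\mathcal R_j$ satisfy the hypotheses of Lemma 3 at $(x,q)\in Y$. From now on, we use Lemma 5 with $\Theta=C_1$ and take $N\ge N_0$.

Let $P\subset P_0$ have width at most $w$. Suppose that $q\in P$ and that $y(t)=x(t,q)$ remains in $K_1$. Put $H(t)=\nabla^2G(y(t),q)$ and define $\ell$ along $y$. To treat bounds and relaxations together, let $(u,\pi)$ denote either $(b,w)$ or $(h(\cdot,q),0)$. For $\rho_0>0$, define

$$\rho(t)=\max\Big\{\rho_0,\ \max_{a\in A}\frac{u_a(t)-a\cdot y(t)}{s_a(H(t))}\Big\}.$$

**Lemma 6** *There are positive constants $\omega_1$, $C_2$, and $M$ such that, for any $\omega\le\omega_1$ with $\rho_0\ge C_2(\pi+\omega^2)$, we have $\dot\rho\le M\dot\ell\rho$ at almost every time at which*

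$$w+\operatorname{width}X(b(t))+3g^{-1/2}\rho(t)\le\omega. \tag{13}$$

*Proof* It suffices to consider times at which $\rho>\rho_0$ and all the functions involved are differentiable. Let $a$ attain the maximum, and take $\Phi$ and $\xi$ from Part 3 of Lemma 5.

Define $\tilde u_{a'}=a'\cdot y+\rho s_{a'}(H)$ for $a'\in A$. Then $u\le\tilde u$ and $u_a=\tilde u_a$, so $u^{[a]}\le\tilde u^{[a]}$. Moreover, $Q(\tilde u^{[a]})=y+\rho\Phi$ is nonempty. By (7) and the monotonicity of $\sigma$, the object $\mathcal X(b,u^{[a]})$ satisfies

$$x^{cv}\ge y+\rho\xi-\rho\operatorname{diam}\Phi,\qquad x^{cc}\le y+\rho\xi+\rho\operatorname{diam}\Phi$$

componentwise. This holds whether or not the object is empty.

By Lemma 4, $y\in X(b)$. For small $\omega_1$, (13) therefore permits the use of (12) at $(y+\rho\xi,q)$ with $\delta=\pi+\rho\operatorname{diam}\Phi$. Expanding $f_j$ about $y$ and using $\rho\le\omega$ gives

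$$\dot u_a-a\cdot\dot y\le\sum_j\kappa_j\Big[\rho\,a\cdot D_xf_j(y,q)\xi+|\Pi_ja|\big(C_1\rho\operatorname{diam}\Phi+C(\pi+\omega^2)\big)\Big].$$

For $j\in\mathcal J$, (4) and (9) bound the bracket by

$$|\Pi_ja|\big(C(\pi+\omega^2)-\beta\rho\big)+C|a|\rho\mu_j.$$

The first term is nonpositive if $C_2\ge C/\beta$. For $j\notin\mathcal J$, the bracket is at most $C|a|\rho$. Hence $\dot u_a-a\cdot\dot y\le C|a|\rho\dot\ell$.

The left-hand side equals $\dot\rho s_a+\rho\dot s_a$. Lemma 5 gives $s_a\ge c|a|$ and $|\dot s_a|\le Cs_a|\dot y|\le Cs_a\dot\ell$, and the result follows. □

**Theorem 1** *Under Assumption 1, there are $N_0$, $w_0>0$, and $C$ with the following property. Let $N\ge N_0$, let $(T,\kappa)$ be admissible, and let $P\subset P_0$ be an interval of width at most $w\in(0,w_0]$. Suppose that $x(t,q)\in K$ on $[0,T]$ for some $q\in P$. Then:*

1. *The systems (1) and (8) have unique solutions on $[0,T]$ for every $p\in P$.*
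2. *For every $t$, the interval $[x^L(t),x^U(t)]$ contains $x(t,P)$, and $x^{cv}(t,\cdot)$ and $x^{cc}(t,\cdot)$ are convex and concave relaxations of $x(t,\cdot)$ on $P$.*
3. *The estimates (2) hold on $[0,T]\times P$.*

*Proof* Let $E_0=\exp(M\bar\ell)$, with $\bar\ell$ from Lemma 2.

We first take $(u,\pi)=(b,w)$. By Lemma 3 applied to $x_0$, we can choose a constant $C_3\ge2C_2$ so that $\rho_0=C_3w$ gives $\rho(0)=\rho_0$. While $\rho\le2E_0\rho_0$, the width of $X(b)$ is at most $2g^{-1/2}\rho$, so (13) holds with $\omega=C_4w$ for a constant $C_4$. Choose $w_0$ so that $\omega\le\omega_1$ and $\omega^2\le w$. Lemmas 2 and 6 then give $\rho\le E_0\rho_0$.

By continuity, this estimate holds as long as $b$ exists. With Lemma 4, it gives

$$a\cdot y\le b_a\le a\cdot y+E_0\rho_0s_a.$$

By Lemma 3, these inequalities confine $b$ to a compact subset of the domain of its equation. Hence $b$ exists on $[0,T]$, and the first estimate in (2) holds. After decreasing $w_0$, the first part of the proof of Lemma 4 shows that $x(t,p)$ exists and lies in $K_1$ for all $(t,p)\in[0,T]\times P$.

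Next, fix any $p\in P$. Take $y=x(\cdot,p)$ and $(u,\pi)=(h(\cdot,p),0)$. While $\rho\le w$, (13) holds with $\omega=C_5w$ for a constant $C_5$. Let $\rho_0=C_6w^2$, where $C_6\ge C_2C_5^2$ is large enough that $\rho(0)=\rho_0$. This is possible by Lemma 3 with $\delta=0$. Decrease $w_0$ so that $\omega\le\omega_1$ and $E_0\rho_0<w$. The same continuation argument gives existence on $[0,T]$ and

$$0\le h_a(t,p)-a\cdot x(t,p)\le E_0C_6w^2s_a(H(t)).$$

Taking $a=\pm e_k$ proves the second estimate in (2). Part 2 follows from Lemma 4. □

**Remark 1** The dependence of $C$ on $K$ cannot be removed. The reaction $X+Y\rightleftharpoons2X$ with total concentration one gives $\dot x=\kappa p\,x(1-2x)$. Let $x(0)=\epsilon<1/4$ and $p=1$. When $\kappa t=\ln(1/(2\epsilon)-1)$, we have $x=1/4$ and $\partial x/\partial p=\kappa t/8$. This is unbounded as $\epsilon\to0$, so even exact bounds have no prefactor that is uniform in $\epsilon$.

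## 5 The Number of Manufactured Invariants

The set $A_N$ has $(2N+1)^n-1$ elements. We show that exponential growth in $n$ is unavoidable if the variables are fixed before the speeds are known. We then give a small construction that uses the speeds.

### 5.1 A Lower Bound

Consider the reactions $X_i\rightleftharpoons X_k$ for all $i<k$, with net rates $\kappa_{ik}(\theta_ix_i-\theta_kx_k)$. Let $x(0)=\mathbf 1$ and $\theta\in P=[1,1+w]^n$, where $0<w\le1/5$. The maximum principle gives $\theta_ix_i\in[1,1+w]$. Thus all solutions lie in $[5/6,6/5]^n$, and Theorem 1 applies. Denote the right-hand side by $f(x,\theta)$.

Now let $A\subset\mathbb R^n$ be any finite symmetric set containing the coordinate vectors and $\mathbf 1$. Call an absolutely continuous function $b$ a *differential-inequality bound* if $Q(b(t))$ contains all solutions and, for almost every $t$ and every $a\in A$,

$$\dot b_a\ge a\cdot f(x,\theta)\quad\text{for all }\theta\in P\text{ and }x\in Q(b)\text{ with }a\cdot x=b_a. \tag{14}$$

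The bounds in (8) have this property. So do bounds that use exact refinement and exact optimization over each face.

**Theorem 2** *Let $V$ be a nonempty proper subset of $\{1,\dots,n\}$, and suppose that $A$ contains no vector $\alpha\mathbf 1_V+\alpha'\mathbf 1$ with $\alpha\ne0$. Let $\kappa_{ik}=\kappa>0$ when $i$ and $k$ are both in $V$ or both outside it, and let $\kappa_{ik}=0$ otherwise. There is $\gamma>0$, depending only on $A$ and $V$, such that no differential-inequality bound satisfies $\operatorname{width}X(b(t))\le1/3$ on a time interval longer than $\gamma/(\kappa w)$.*

*Consequently, if such bounds satisfy the first estimate in (2) uniformly in the speeds for all small $w$, then $A$ has at least $2^{n-1}-1$ elements up to sign.*

*Proof* We have $f(x,\theta)=-\kappa\Delta(\theta_ix_i)_{i=1}^n$, where $\Delta$ is a graph Laplacian with kernel spanned by $\mathbf 1_V$ and $\mathbf 1$. Every element of $A$ in this kernel is a multiple of $\mathbf 1$. Therefore

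$$\gamma_0\equiv\min_{\lambda\in\mathcal D(\mathbf 1_V)}\sum_a\lambda_a\|\Delta a\|_1>0.$$

While $X(b)$ has width at most $1/3$, we have $Q(b)\subset[1/2,2]^n$. Let $\varphi(t)=\sigma_{\mathbf 1_V}(b(t))$, and let $\lambda$ and $x$ be optimal for the two sides of (7). Complementary slackness gives $a\cdot x=b_a$ whenever $\lambda_a>0$. With $\bar\theta$ the midpoint of $P$, maximizing over $\theta$ in (14) gives, almost everywhere,

$$\dot\varphi=\sum_a\lambda_a\dot b_a\ge\mathbf 1_V\cdot f(x,\bar\theta)+\frac{\kappa w}2\sum_a\lambda_a\sum_i|(\Delta a)_i|\,x_i\ge\frac{\kappa w\gamma_0}4.$$

Here we used $\mathbf 1_V\cdot f=0$. Since $0\le\varphi\le2n$, the first claim holds with $\gamma=8n/\gamma_0$.

There are $2^{n-1}-1$ partitions into two nonempty parts. A vector $\alpha\mathbf 1_V+\alpha'\mathbf 1$ with $\alpha\ne0$ determines its partition, which proves the second claim. □

For $n\ge4$, refinement with total mass alone therefore fails at a time of order at most $1/(\kappa w)$ for some choice of speeds.

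### 5.2 A Small Construction for Constant Speeds

Suppose that each fast $S_j$ is a single column $s_j$ and that each fast $\kappa_j$ is constant. We use affine relaxations and bound their remainder in $n$ linear variables that are updated at finitely many times. Changing coordinates to control a remainder is a standard device [10]. Here we show that a particular choice gives uniform constants.

Let $q\in P$ have a trajectory $y(t)$ in $K$. Define $Z(t)=\partial x/\partial p\,(t,q)$ and $J(t)=\sum_j\kappa_jD_xf_j(y,q)$. For $\tau>0$, set $t_0=0$ and let $t_{i+1}$ be the first later time at which $|y(t)-y(t_i)|=\tau$.

At each $t_i$, let $H=\nabla^2G(y(t_i),q)$. Take the matrices $L_j=\alpha_js_js_j^T$ from Lemma 1, where $c\le\alpha_j\le C$, and let $L=\sum_{j\in\mathcal J}\kappa_jL_j$. Choose orthonormal eigenvectors $v_k$ of $H^{1/2}LH^{1/2}$, with eigenvalues $\lambda_k\ge0$. On $[t_i,t_{i+1})$, let $W$ have rows $a_k^T$, where $a_k=H^{1/2}v_k$. Then

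$$\|W\|\le g^{-1/2},\qquad\|W^{-1}\|\le g^{-1/2},\qquad WLHW^{-1}=\operatorname{diag}(\lambda).$$

Let $M_2$ be a constant such that $M_2\omega^2$ bounds the first-order Taylor remainders of every $r_j$ about $K\times P_0$, and of $x_0$ about $P_0$, for increments of sufficiently small size $\omega$ in the maximum norm. Write $\operatorname{abs}$ for the entrywise absolute value, and let $(\cdot)^\sharp$ take absolute values off the diagonal only. Define $\zeta(t)\in\mathbb R^n$ by

$$\begin{aligned}\dot\zeta&=(WJW^{-1})^\sharp\zeta+M_2\,\omega^2\sum_j\kappa_j\operatorname{abs}(WS_j)\mathbf 1,\\ \omega&=(1+\|Z\|_\infty)w+\|W^{-1}\|_\infty\|\zeta\|_\infty,\end{aligned} \tag{15}$$

with $\zeta(0)=M_2w^2\operatorname{abs}(W)\mathbf 1$. At each update, set $\zeta\leftarrow\operatorname{abs}(W_{\rm new}W_{\rm old}^{-1})\zeta$.

**Theorem 3** *Let Assumption 1 hold, with each fast $S_j$ a single column. There are constants $\tau,w_0,C>0$ with the following property. Let $(T,\kappa)$ be admissible with constant fast speeds. Let $P\subset P_0$ have width at most $w\in(0,w_0]$ and contain a point $q$ whose trajectory stays in $K$. Then there are at most $C$ updates, and*

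$$y(t)+Z(t)(p-q)\mp\operatorname{abs}(W^{-1})\zeta(t)$$

*are affine lower and upper relaxations of $x(t,\cdot)$ on $P$. These relaxations and their extreme values over $P$ satisfy (2).*

*Proof* We first show that

$$\sum_{j\in\mathcal J}\kappa_j\alpha_j|s_j\cdot a|\le C|La|,\qquad\forall a\in\mathbb R^n,$$

which is a form of the bound on scaled projections in [15]. There are finitely many sign patterns of $(s_j\cdot a)_{j\in\mathcal J}$. For each, fix a representative $a^\circ$ whose nonzero values $s_j\cdot a^\circ$ have magnitude at least one. The sum is then at most $a^\circ\cdot La$, as required. Since $La_k=\lambda_kH^{-1}a_k$, we obtain

$$\sum_{j\in\mathcal J}\kappa_j|s_j\cdot a_k|\le C\lambda_k,\qquad\sum_j\kappa_j\|S_j^Ta_k\|_1\le C(\lambda_k+\dot\ell). \tag{16}$$

Between updates, (4) and Lipschitz continuity give $\|D_xf_j(y(t),q)+L_jH\|\le C(\tau+\mu_j(t))$ for $j\in\mathcal J$. This matrix has range in $R_j$. By (16), row $k$ of $WJW^{-1}+\operatorname{diag}(\lambda)$ therefore has absolute sum at most $C\tau\lambda_k+C\dot\ell$. Fix $\tau$ so that $C\tau\le1/2$. Lemma 2 then bounds the number of updates.

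Suppose that a nonnegative vector $u(t)$ satisfies, between updates,

$$\dot u_k\le-\lambda_ku_k+(\tfrac12\lambda_k+C\dot\ell)\|u\|_\infty+C(\lambda_k+\dot\ell)\epsilon \tag{17}$$

for a constant $\epsilon>0$. At an index with $u_k=\|u\|_\infty\ge2C\epsilon$, the terms containing $\lambda_k$ have nonpositive sum. Thus $\max(\|u\|_\infty,2C\epsilon)$ has logarithmic derivative at most $(C+\frac12)\dot\ell$. If each update multiplies $\|u\|_\infty$ by at most a constant, Lemma 2 gives

$$\|u(t)\|_\infty\le C(\|u(0)\|_\infty+\epsilon). \tag{18}$$

The sensitivity equation is $\dot Z=JZ+\sum_j\kappa_jS_jD_pr_j$. By (16), the absolute values of each column of $WZ$ satisfy (17) with $\epsilon=1$. Hence $\|Z\|_\infty\le C_Z$ for a constant $C_Z$.

While $\omega\le(2+C_Z)w$, the vector $\zeta$ satisfies (17) with $\epsilon=w^2$, and so $\|\zeta\|_\infty\le Cw^2$. For small $w_0$, this implies $\omega<(2+C_Z)w$, including immediately after an update. Therefore (15) has a solution on $[0,T]$ with these bounds.

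Finally, $e=x(t,p)-y-Z(p-q)$ satisfies $\dot e=Je+\sum_j\kappa_jS_j\eta_j$, where $\eta_j$ is the Taylor remainder of $r_j$. The right-hand side of (15) is locally Lipschitz and, for $\zeta\ge0$, nondecreasing in each off-diagonal argument. The vector $\operatorname{abs}(We)$ is a subsolution as long as the remainder bound applies. The comparison principle gives $\operatorname{abs}(We)\le\zeta$, and the updates preserve this inequality. Since $\omega=O(w)$, the remainder bound applies throughout $[0,T]$. This proves validity, and (2) follows from the bounds on $Z$ and $\zeta$. □

## 6 Conclusion

We have shown that finitely many linear manufactured invariants make state bounds first-order convergent and state relaxations second-order convergent, uniformly in stiffness and horizon. The result holds for small parameter intervals in models whose fast steps dissipate a common strongly convex free energy, provided that one trajectory stays in a fixed compact set and the remaining steps have bounded integrated speeds. Its proof compares a possibly empty computed object with a nonempty face of a polytope, and so depends on the behavior of the extended McCormick rules on empty arguments.

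Theorem 2 identifies the conservation laws of fast subnetworks as variables that a fixed list cannot in general omit. Theorem 3 shows that $n$ variables at a time suffice for single reversible reactions with known constant speeds. We have not estimated the constants, which may be large and can depend badly on the number of species and the smallest concentration. Fast irreversible reactions and vanishing concentrations are not covered, and Remark 1 shows that the latter would require further hypotheses.
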